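# Sampling rates and near-optimal sensing systems for sparse recovery in ill-posed problems without diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear samples of noisy data are needed to solve a linear ill-posed problem to a prescribed accuracy under a joint sparsity constraint. The noise is deterministic, the sampling functions may be designed freely, and the operator need not be diagonalizable or well conditioned. The main result expresses this number through the value of a convex design problem, up to constant factors in the accuracy. For finitely many coefficients it holds for every operator, up to one logarithmic factor that cannot be removed in general. For infinite coefficient sequences, operators with summable off-diagonal decay and finitely supported sampling functions, it determines the least sampling rate up to an absolute constant. The bounds are attained by a prefilter, Gaussian mixing and constrained least squares. For rowwise errors, and an operator and sensing matrix that act identically at each position, semidefinite programming yields a system that is optimal up to two logarithmic factors.

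**Keywords:** Compressive sampling, ill-posed problems, joint sparsity, sampling rate, optimal design, Gelfand widths

## 1 Introduction

Regularization theory describes how accurately an equation $Kd=y$ can be solved from complete data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Compressed sensing describes how few samples suffice when $K$ is the identity and $d$ is sparse. For the identity the answer is essentially known. The widths of the $\ell_1$ ball were found in [15, 10], and those of joint sparsity classes in [6]. Long rows remove the usual logarithm [8], and noise that enters before sampling is amplified [2].

Herrholz and Teschke [13] combined the two questions in the infinite dimensional model of [7]. They assume that the synthesis and sampling systems diagonalize $K$, and their error estimate contains a stabilization term that does not vanish with the noise. Later results also give sufficient conditions. These involve a condition number [17], the Gaussian width for a given covariance [18], or, for prescribed families of sensors, a condition number or a quasi-diagonalization [1]. Estimators for arbitrary operators are designed in [14], but without a restriction on the number of samples. We know of no matching upper and lower bounds on that number for a general operator.

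This paper supplies such bounds. Let the unknown consist of $m$ rows whose norms sum to at most $R$, and let $\varepsilon$ be the target accuracy. We replace the projection onto the sampling functions by a filter $0\le Q\le I$. The filter is charged for its trace and for the energy that it passes from the $k=R^2/\varepsilon^2$ most strongly transmitted rows. Minimizing this cost over all filters of accuracy $\varepsilon$ is a convex problem. Up to constant factors in $\varepsilon$, we prove the following.

- For finite rows and any operator, its value gives the least number of samples up to an additive constant and a factor of order $\log(3+m/k)$ (Theorem 7). For any other norm as penalty, the squared type 2 constant of the dual norm replaces the logarithm (Theorem 9).
- For infinite rows, operators with summable off-diagonal decay and finitely supported sampling functions, it gives the least sampling rate up to an absolute constant (Theorem 10). If the operator is also shift invariant, the rate is expressed through its symbol (Corollary 11).

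We do not claim that this design problem can be solved in polynomial time. For rowwise errors and an operator given by one matrix at every position, we do obtain a design by semidefinite programming. It is within two logarithmic factors of the best fixed sensing matrix (Theorem 14). We also show that, for every convolution on a finite abelian group and the $\ell_1$ penalty, Fourier sampling is within a factor of order $\log^3(2m)$ of the best linear sampling (Corollary 15).

The tools are classical. The lower bound uses determinant maximization as in [16, 21], together with a correction of test vectors in the spirit of [11]. The upper bound is the Gaussian section method of [24, 12], and the passage to rates follows Landau's use of long windows [19]. The closest analogues we know are the inequalities between widths and 2-summing norms in local Banach space theory [25] and the comparison of approximate rank with a factorization norm [20]. The new point is that the two methods meet in one convex problem, whatever the operator is.

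*Organization of the paper:* Section 2 describes the sensing model and recalls standard estimates. Section 3 introduces the design problem and treats finitely many coefficients. Section 4 concerns the infinite dimensional model, and Section 5 the computation of sampling systems. Section 6 contains examples.

## 2 Preliminaries

This section fixes the model and reduces the recovery error to a single inequality. All spaces are real unless stated otherwise, and $C,c$ denote positive absolute constants.

### 2.1 Sensing model

Let $\Lambda$ be a countable set and $X=(\ell_2(\Lambda))^m$, with unit vectors $e_{\ell,\lambda}$. An element $d$ has rows $d^\ell\in\ell_2(\Lambda)$ and columns $d_\lambda\in\mathbb R^m$. The joint sparsity measure is

$$\Psi(d)=\sum_{\ell=1}^m\|d^\ell\|.$$

Let $K$ be a bounded operator from $X$ into a Hilbert space $Y$. Any synthesis operator is absorbed into $K$. We fix $R,\delta>0$ and observe

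$$\langle Kd+z,s_i\rangle,\qquad\text{where }\Psi(d)\le R,\quad\|z\|\le\delta, \tag{2.1}$$

for sampling functions $s_i\in Y$ of our choice. Let $P$ be the orthogonal projection onto their closed span. For orthonormal $s_i$, it makes no difference whether the noise is added before or after sampling.

**Definition 1 (accuracy)** *For an operator $0\le Q\le I$ on $Y$, let $E(Q)$ be the smallest $\varepsilon$ such that*

$$\|d\|^2\le\varepsilon^2\left(\frac{\Psi(d)^2}{R^2}+\frac{\langle QKd,Kd\rangle}{\delta^2}\right)\quad\text{for all }d\in X. \tag{2.2}$$

We abbreviate $k=R^2/\varepsilon^2$ and $\alpha=\delta^2/\varepsilon^2$.

### 2.2 Recovery and classical estimates

The next two statements are standard, see [23, 4]. They show that $E(P)$ is the optimal error up to a constant.

**Lemma 1** *Every reconstruction from the samples (2.1) has worst case error at least $E(P)$.*

*Proof.* Suppose that $\Psi(d)^2/R^2+\|PKd\|^2/\delta^2\le1$. The pairs $(d,-PKd)$ and $(-d,PKd)$ are admissible in (2.1), and both produce zero samples. The error is therefore at least $\|d\|$. Now take the supremum over $d$. □

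The same proof covers finitely many sampling functions chosen by a deterministic adaptive rule. One takes the functions that are chosen when all samples vanish.

**Proposition 2 (noisy recovery)** *Let $S$ be an operator on $Y$ with $\|S\|\le1$ and $E(S^*S)\le\varepsilon$. Let $\|g-SKd\|\le\delta'$ and $R'\ge\Psi(d)$, and let $d^*$ minimize $\|g-SKd'\|$ subject to $\Psi(d')\le R'$. Then, for every integer $0\le s\le\min(m,k/16)$,*

$$\|d^*-d\|\le\frac{4\sigma_s(d)+2(R'-\Psi(d))}{\sqrt k}+\frac{4\delta'}{\sqrt\alpha},$$

*where $\sigma_s(d)$ is the sum of the $m-s$ smallest row norms of $d$.*

*Proof.* Put $h=d^*-d$, so that $\|SKh\|\le2\delta'$. Split the rows into the $s$ largest rows of $d$ and the rest. The inequality $\Psi(d+h)\le R'$ then gives

$$\Psi(h)\le2\sqrt s\,\|h\|+2\sigma_s(d)+R'-\Psi(d).$$

Insert this into $\|h\|\le\Psi(h)/\sqrt k+2\delta'/\sqrt\alpha$, which follows from (2.2), and use $2\sqrt{s/k}\le1/2$. □

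For $R'=R$ and $\delta'=\delta$ the error is at most $8\varepsilon$. This constrained problem is the one addressed by the projected iterations of [5, 13], and it needs no additional quadratic penalty.

**Theorem 3 (see [12] and [9, Chapter 9])** *Let $\Gamma$ be a $p\times n$ standard Gaussian matrix, $T$ a closed subset of the unit sphere of $\mathbb R^n$, and $0\le Q\le I$. Put $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$ for a standard Gaussian vector $g$. For $u>0$, each of the inequalities*

$$\inf_{y\in T}\|\Gamma y\|\ge\frac p{\sqrt{p+1}}-w(T)-u,\qquad\|\Gamma Q^{1/2}\|\le\sqrt p+\sqrt{\operatorname{tr}Q}+u$$

*holds with probability at least $1-\exp(-u^2/2)$.*

## 3 The design problem and the number of samples

In this section $\Lambda$ is finite. We wish to determine

$$N(\varepsilon)=\min\{\operatorname{rank}P:\ P\text{ an orthogonal projection},\ E(P)\le\varepsilon\}.$$

A minimum over the empty set is $\infty$.

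### 3.1 A convex design problem

For a trace class filter $0\le Q\le I$, the energy passed from row $\ell$ is

$$q_\ell(Q)=\sum_{\lambda\in\Lambda}\langle QKe_{\ell,\lambda},Ke_{\ell,\lambda}\rangle.$$

For $a\in[0,\infty)^m$ put

$$h_\varepsilon(a)=\max\Big\{\sum_\ell w_\ell a_\ell:\ 0\le w_\ell\le\varepsilon^2,\ \sum_\ell w_\ell\le R^2\Big\}. \tag{3.1}$$

If $k\le m$ is an integer, this is $\varepsilon^2$ times the sum of the $k$ largest entries of $a$.

**Definition 2 (design problem)** *The cost of $Q$ and the design value are*

$$c_\varepsilon(Q)=\operatorname{tr}Q+\delta^{-2}h_\varepsilon(q(Q)),\qquad\mathcal C(\varepsilon)=\min\{c_\varepsilon(Q):\ 0\le Q\le I,\ E(Q)\le\varepsilon\}.$$

The cost is convex and (2.2) is linear in $Q$, so this is a convex problem. Compressing $Q$ to the range of $K$ preserves $E(Q)$ and $q(Q)$ and does not increase the trace. A feasible problem therefore has a minimizer of finite rank. We also note that

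$$c_\varepsilon\le c_{t\varepsilon}\le t^2c_\varepsilon\qquad(t\ge1). \tag{3.2}$$

Put $V_\varepsilon=\{d:\Psi(d)\le R,\ \|d\|\le\varepsilon\}$. Let $\mathcal W_\varepsilon$ consist of the operators $W$ that multiply row $\ell$ by $w_\ell$, with $w$ as in (3.1). This set is compact and convex, and the Cauchy–Schwarz inequality gives

$$W^{1/2}u\in V_\varepsilon\qquad\text{for }W\in\mathcal W_\varepsilon,\ \|u\|\le1. \tag{3.3}$$

Moreover,

$$c_\varepsilon(Q)=\max_{W\in\mathcal W_\varepsilon}\operatorname{tr}(Q\Sigma_W),\qquad\Sigma_W=I+\delta^{-2}KWK^*. \tag{3.4}$$

### 3.2 From sampling systems to filters

The cost of a projection can be far larger than its rank. The following reweighting removes the excess.

**Lemma 4** *Let $P$ be an orthogonal projection of rank $p$ with $E(P)\le\varepsilon$. Then there is a filter $0\le Q\le P$ with $c_\varepsilon(Q)\le p$ and $E(Q)\le\sqrt5\,\varepsilon$.*

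*Proof.* We may assume that $p\ge1$. Choose $W\in\mathcal W_\varepsilon$ to maximize the determinant of $P\Sigma_WP$ on the range of $P$. Let $Q$ be the inverse of this operator, extended by zero. Since $\Sigma_W\ge I$, we have $0\le Q\le P$.

Differentiating the logarithm of the determinant along the segment from $W$ to any $W'\in\mathcal W_\varepsilon$ gives

$$\operatorname{tr}(Q\Sigma_{W'})\le\operatorname{tr}(Q\Sigma_W)=p.$$

By (3.4), $c_\varepsilon(Q)\le p$.

To bound the accuracy, fix $d$ and define

$$f=QKd,\qquad u=\delta^{-2}W^{1/2}K^*f,\qquad d'=W^{1/2}u,\qquad t^2=\delta^{-2}\langle QKd,Kd\rangle.$$

The identity $PKd=P\Sigma_Wf$ yields

$$PK(d-d')=f,\qquad t^2=\delta^{-2}\|f\|^2+\|u\|^2.$$

By (3.3), $\|d'\|\le\varepsilon\|u\|$ and $\Psi(d')\le R\|u\|$. Applying (2.2) for $P$ to $d-d'$, we obtain

$$\|d-d'\|\le\varepsilon\Big(\big(\Psi(d)/R+\|u\|\big)^2+\delta^{-2}\|f\|^2\Big)^{1/2}\le\varepsilon\big(\Psi(d)/R+t\big).$$

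Consequently,

$$\|d\|\le\varepsilon\big(\Psi(d)/R+2t\big)\le\sqrt5\,\varepsilon\big(\Psi(d)^2/R^2+t^2\big)^{1/2}.\qquad\square$$

### 3.3 From filters to sampling systems

Let $Q$ have finite rank. We identify its range with $\mathbb R^n$ and let $g$ be a standard Gaussian vector there. Define

$$\xi=K^*Q^{1/2}g,\qquad\gamma(Q)=\operatorname{tr}Q+\delta^{-2}\,\mathbb E\sup_{d\in V_\varepsilon}\langle\xi,d\rangle^2.$$

**Lemma 5** *Assume that $E(Q)\le\varepsilon$ and $p\ge150\max(\gamma(Q),1)$. Let $A$ be a $p\times n$ matrix with independent $\mathcal N(0,1/p)$ entries, and let $P$ be the projection onto the row space of $AQ^{1/2}$. Then $E(P)\le5\varepsilon$ with probability at least $1-2\exp(-p/200)>0$.*

*Proof.* Consider

$$\mathcal T=\{d:\ \|d\|=\varepsilon,\ \Psi(d)\le R/2\}. \tag{3.8}$$

By (2.2), $\|Q^{1/2}Kd\|\ge\sqrt3\,\delta/2$ on $\mathcal T$. Let $T$ consist of the normalized vectors $Q^{1/2}Kd$ with $d\in\mathcal T$. Then $T$ is contained in $2(\sqrt3\,\delta)^{-1}Q^{1/2}KV_\varepsilon$, so

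$$w(T)^2\le\tfrac43\gamma(Q)\le p/100.$$

Apply Theorem 3 with $u=\sqrt p/10$. With the stated probability, $\|Ay\|\ge1/2$ on $T$ and $\|AQ^{1/2}\|\le2$. For $d\in\mathcal T$ it follows that

$$\|PKd\|\ge\tfrac12\|AQ^{1/2}Kd\|\ge\sqrt3\,\delta/8\ge\delta/5.$$

Thus every $d$ of norm $\varepsilon$ satisfies $\Psi(d)>R/2$ or $\|PKd\|\ge\delta/5$. By homogeneity, $E(P)\le5\varepsilon$. □

**Lemma 6** *With $b=\log(3+m/k)$,*

$$\gamma(Q)\le\min\big\{20\,b\,c_\varepsilon(Q),\ 4c_\varepsilon(Q)+4m\|K\|^2/\alpha\big\}.$$

*Proof.* For $d\in V_\varepsilon$ put $w_\ell=\min(\varepsilon^2,R\|d^\ell\|)$. These weights are admissible in (3.1), and the sum of $\|d^\ell\|^2/w_\ell$ over the nonzero rows is at most $2$. Hence

$$\sup_{d\in V_\varepsilon}\langle\xi,d\rangle^2\le2h_\varepsilon(a),\qquad a_\ell=\|\xi^\ell\|^2.$$

Here $\mathbb Ea_\ell=q_\ell:=q_\ell(Q)$. The function $h_\varepsilon$ is monotone and sublinear, and $h_\varepsilon(a)\le\varepsilon^2\sum_\ell a_\ell$.

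If $q_\ell>0$, then $a_\ell/q_\ell$ is a convex combination of squared standard Gaussians. Jensen's inequality gives $\mathbb E\exp(a_\ell/4q_\ell)\le\sqrt2$, and so

$$\mathbb E(a_\ell-4bq_\ell)_+\le4\sqrt2\,q_\ell\exp(-b).$$

Since $\exp(-b)\le\min(1,k/m)$, the constant weights $\varepsilon^2\exp(-b)$ are admissible in (3.1). Therefore

$$\mathbb Eh_\varepsilon(a)\le4b\,h_\varepsilon(q)+4\sqrt2\,\varepsilon^2\exp(-b)\sum_\ell q_\ell\le10\,b\,h_\varepsilon(q),$$

which proves the first bound.

For the second, note that $\|\xi^\ell\|$ is a $\|K\|$-Lipschitz function of $g$. Its variance is thus at most $\|K\|^2$. From $a_\ell\le2q_\ell+2(\|\xi^\ell\|-\mathbb E\|\xi^\ell\|)^2$ we get

$$\mathbb Eh_\varepsilon(a)\le2h_\varepsilon(q)+2\varepsilon^2m\|K\|^2.\qquad\square$$

### 3.4 A sampling theorem for finite dimensional problems

**Theorem 7 (number of samples)** *Let $\Lambda$ be finite and let $K$ be any linear operator. For all $R,\delta,\varepsilon>0$,*

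$$N(\varepsilon)\ge\tfrac19\,\mathcal C(3\varepsilon)$$

*and*

$$N(5\varepsilon)\le C\Big(1+\min\big\{\mathcal C(\varepsilon)\log(3+m/k),\ \mathcal C(\varepsilon)+m\|K\|^2/\alpha\big\}\Big).$$

*The upper bound is attained by the rows of $AQ^{1/2}$, where $Q$ solves the design problem and $A$ is Gaussian.*

*Proof.* The lower bound follows from Lemma 4 and (3.2). The upper bound follows from Lemmas 5 and 6. □

**Remark 8** The logarithm cannot be dropped. For $K=I$, $|\Lambda|=1$ and $\alpha\le k/m\le1$, the filter $\alpha I$ gives $\mathcal C(\varepsilon)\le2k$. On the other hand, $N(5\varepsilon)\ge ck\log(m/k)$ for $C\le k\le cm$, by [10]. In the second upper bound, the extra term does not involve $|\Lambda|$. This is why the logarithm disappears in Section 4.

### 3.5 Other penalties

Now let $\Psi$ be any norm on a finite dimensional Euclidean space $X$, with dual norm $\Psi^*$. Let $\mathcal W_\varepsilon$ be the set of all $W\ge0$ that satisfy (3.3), and define the cost by (3.4). Let $\tau$ be the Gaussian type 2 constant of $\Psi^*$. This is the least constant such that

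$$\mathbb E\,\Psi^*\Big(\sum_ig_if_i\Big)^2\le\tau^2\sum_i\Psi^*(f_i)^2$$

for all finite families $(f_i)$ and independent standard Gaussians $g_i$.

**Theorem 9** *In this setting, $N(\varepsilon)\ge\mathcal C(3\varepsilon)/9$ and $N(5\varepsilon)\le C(1+\tau^2\mathcal C(\varepsilon))$ for every $K$.*

*Proof.* Write $|f|=\sup_{d\in V_\varepsilon}\langle f,d\rangle$. Condition (3.3) says that $\langle Wf,f\rangle\le|f|^2$ for all $f$. Hence $\mathcal W_\varepsilon$ is compact and convex, and (3.2) holds. Lemmas 4 and 5 use nothing else about $\Psi$, so only $\gamma(Q)$ remains to be estimated.

Put $B=K^*QK$ and $t=\max_{W\in\mathcal W_\varepsilon}\operatorname{tr}(WB)$. We claim that

$$B\le t\sum_i\pi_if_if_i^T$$

for some finite probability vector $\pi$ and vectors with $|f_i|\le1$. Otherwise, separation gives a nonzero $W\ge0$ with $\operatorname{tr}(WB)>t\max_{|f|\le1}\langle Wf,f\rangle$. After normalization this contradicts the definition of $t$.

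Since $V_\varepsilon$ is an intersection of two balls, we can write $f_i=f_i'+f_i''$ with $R\Psi^*(f_i')+\varepsilon\|f_i''\|\le1$. The vector $\xi$ has covariance $B$, and enlarging the covariance increases the mean of a convex function. Therefore

$$\mathbb E|\xi|^2\le t\,\mathbb E\Big|\sum_ig_i\sqrt{\pi_i}\,f_i\Big|^2\le(\tau+1)^2t.$$

As $\tau\ge1$, this gives $\gamma(Q)\le4\tau^2c_\varepsilon(Q)$. □

The standard bounds on type constants [25] cover the usual sparsity penalties:

- For the mixed norms $\ell_q(\ell_r)$ with $1<q,r\le2$, one has $\tau^2\le C\max(q/(q-1),r/(r-1))$.
- For analysis or synthesis $\ell_1$ norms with $M$ atoms, one has $\tau^2\le C\log(2M)$.
- For the nuclear norm on $M\times M$ matrices, one has $\tau^2\le C\log(2M)$.

## 4 Sampling rates for the infinite dimensional problem

We return to the joint sparsity measure and let $\Lambda=\mathbb Z$. The number of samples is now replaced by their density.

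### 4.1 Sensing model

Let $Y=(\ell_2(\mathbb Z))^n$, and let $(Kd)_\lambda=\sum_\mu K_{\lambda,\mu}d_\mu$ with $n\times m$ blocks. We assume that

$$\sum_{h\in\mathbb Z}\kappa_h<\infty,\qquad\kappa_h=\sup_\lambda\|K_{\lambda,\lambda-h}\|. \tag{4.1}$$

This includes the bounded diagonal blocks of [13]. It also allows arbitrary coupling between rows, and it does not require shift invariance.

**Definition 3 (sampling rate)** *The rate of a family of finitely supported sampling functions $s_i\in Y$ is*

$$\limsup_{L\to\infty}\ \sup_{|J|=L}\ \frac1L\,\#\{i:\ \operatorname{supp}s_i\cap J\ne\emptyset\},$$

*where $J$ runs over intervals of $\mathbb Z$. The infimum of the rates of all such families with $E(P)\le\varepsilon$ is denoted by $\mathcal R(\varepsilon)$.*

Let $E_J$ and $\mathcal C_J$ refer to the restriction of $K$ to signals supported in $J$. Put

$$\mathcal C_\infty(\varepsilon)=\limsup_{L\to\infty}\ \sup_{|J|=L}\ \mathcal C_J(\varepsilon)/L.$$

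Let $J^\nu$ be $J$ enlarged by $\nu$ points on each side. For $d$ supported in $J$, the part of $Kd$ outside $J^\nu$ has norm at most $\theta_\nu\|d\|$, where $\theta_\nu=\sum_{|h|>\nu}\kappa_h$.

### 4.2 A sampling theorem for the infinite dimensional problem

**Theorem 10 (sampling rate)** *Assume (4.1). Then, for all $R,\delta,\varepsilon>0$,*

$$\mathcal R(\varepsilon)\ge\tfrac19\,\mathcal C_\infty(3\varepsilon),\qquad\mathcal R(6\varepsilon)\le C\,\mathcal C_\infty(\varepsilon).$$

*The constant $C$ does not depend on $K$, $m$, $n$, $R$, $\delta$ or $\varepsilon$.*

*Proof.* First step: the lower bound. Take a family of finite rate $p$ with $E(P)\le\varepsilon$, and choose $\nu$ with $\theta_\nu\le\delta/(2\varepsilon)$. For an interval $J$ of length $L$, let $P'$ be the projection onto the span of the restrictions of the $s_i$ to $J^\nu$. Its rank is at most $(p+o(1))L$, uniformly in $J$.

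Let $d$ be supported in $J$, and split $Kd=y'+y''$ into its parts inside and outside $J^\nu$. The vector $y'-P'y'$ is orthogonal to every $s_i$. Hence

$$\|PKd\|^2\le\|P'y'+y''\|^2\le\|P'Kd\|^2+\theta_\nu^2\|d\|^2.$$

Inserting this into (2.2) gives $E_J(P')\le2\varepsilon/\sqrt3$. Since $2\sqrt{5/3}<3$, Lemma 4 and (3.2) yield $\mathcal C_J(3\varepsilon)\le9\operatorname{rank}P'$. Divide by $L$ and let $L\to\infty$.

Second step: the upper bound. Assume that $\mathcal C_\infty(\varepsilon)<\infty$. For $j\in\mathbb Z$ put

$$\chi_j(\lambda)=\cos\frac{\pi(\lambda-jL)}{2L}\qquad\text{on }J_j=\{\lambda:\ |\lambda-jL|<L\},$$

and $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$, and

$$\Big(\sum_j|\chi_j(\lambda)-\chi_j(\lambda-h)|^2\Big)^{1/2}\le\min\Big(2,\frac{\pi|h|}{2L}\Big).$$

Two applications of Minkowski's inequality give

$$\sum_j\Psi(\chi_jd)^2\le\Psi(d)^2,\qquad\sum_j\|(K\chi_j-\chi_jK)d\|^2\le\eta_L^2\|d\|^2. \tag{4.2}$$

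Here $\eta_L=\sum_h\kappa_h\min(2,\pi|h|/2L)$, which tends to zero by (4.1).

The second upper bound of Theorem 7 provides projections $P_j$ with

$$E_{J_j}(P_j)\le5\varepsilon,\qquad\operatorname{rank}P_j\le(C\,\mathcal C_\infty(\varepsilon)+o(1))L,$$

uniformly in $j$. As sampling functions we take the $\chi_ju$, where $u$ runs through an orthonormal basis of the range of $P_j$. They are supported in $J_j$, and their rate is at most $C\,\mathcal C_\infty(\varepsilon)+o(1)$.

The sampling operator $Sy=(P_j\chi_jy)_j$ is a contraction, so $S^*S\le P$. Apply (2.2) for $P_j$ to $\chi_jd$, sum over $j$, and use (4.2). This gives

$$\|d\|\le5\varepsilon\Big(\frac{\Psi(d)^2}{R^2}+\frac{\|SKd\|^2}{\delta^2}\Big)^{1/2}+\frac{5\varepsilon\eta_L}{\delta}\|d\|.$$

For large $L$ the last coefficient is at most $1/6$, and then $E(P)\le E(S^*S)\le6\varepsilon$. Letting $L\to\infty$ completes the proof. □

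Proposition 2 applies directly to this operator $S$. The reconstruction therefore needs no global orthonormalization.

### 4.3 Shift invariant operators

Suppose now that $K_{\lambda,\mu}=G_{\lambda-\mu}$, with symbol $G(\omega)=\sum_hG_h\exp(-ih\omega)$. Integrals are taken with respect to normalized measure on $[0,2\pi)$. Define

$$\mathcal C_G(\varepsilon)=\inf\Big\{\int\operatorname{tr}Q+\delta^{-2}h_\varepsilon\Big(\Big(\int(G^*QG)_{\ell\ell}\Big)_\ell\Big)\Big\}.$$

The infimum is over measurable Hermitian matrices $0\le Q(\omega)\le I$ such that, for almost every $\omega$,

$$\|u\|_2^2\le\frac{\|u\|_1^2}{k}+\frac{\langle Q(\omega)G(\omega)u,G(\omega)u\rangle}{\alpha}\qquad\text{for all }u\in\mathbb C^m. \tag{4.3}$$

**Corollary 11** *If $K$ is shift invariant and satisfies (4.1), then*

$$\mathcal R(\varepsilon)\ge\tfrac1{36}\,\mathcal C_G(6\varepsilon),\qquad\mathcal R(12\varepsilon)\le C\,\mathcal C_G(\varepsilon).$$

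*Proof.* By Theorem 10 it suffices to show that $\mathcal C_\infty(2\varepsilon)\le4\mathcal C_G(\varepsilon)$ and $\mathcal C_G(2\varepsilon)\le4\mathcal C_\infty(\varepsilon)$.

Let $Q(\omega)$ satisfy (4.3), and let $Q$ be the real part of the associated Fourier multiplier. Plancherel's identity and $\int\|\hat d(\omega)\|_1^2\le\Psi(d)^2$ give $E(Q)\le\varepsilon$. Let $Q_J$ be the compression of $Q$ to $J^\nu$, where $|J|=L$. If $\theta_\nu\le\delta/(2\varepsilon)$, then $E_J(Q_J)\le2\varepsilon$. Furthermore,

$$\operatorname{tr}Q_J=(L+2\nu)\int\operatorname{tr}Q(\omega),\qquad\Big(\frac{q_\ell(Q_J)}L\Big)^{1/2}\le\Big(\int(G^*QG)_{\ell\ell}\Big)^{1/2}+\theta_\nu.$$

Letting $L\to\infty$ and then $\nu\to\infty$, and using (3.2), proves the first inequality.

Conversely, let $E_J(Q_J)\le\varepsilon$. Inequality (2.2) extends to complex $d$ supported in $J$, because $\Psi(\operatorname{Re}d)^2+\Psi(\operatorname{Im}d)^2\le\Psi(d)^2$. Put $\varphi_\omega=L^{-1/2}(\exp(i\lambda\omega))_{\lambda\in J}$, and define $Q(\omega)$ by

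$$\langle Q(\omega)v,v\rangle=\langle Q_J(v\otimes\varphi_\omega),v\otimes\varphi_\omega\rangle.$$

Uniformly in $\omega$,

$$\|K(u\otimes\varphi_\omega)-G(\omega)u\otimes\varphi_\omega\|\le\eta_L'\|u\|_2,\qquad\eta_L'=\sum_h\kappa_h\sqrt{2\min(|h|/L,1)}\to0.$$

Testing (2.2) with $d=u\otimes\varphi_\omega$ shows that, for large $L$, (4.3) holds with $2\varepsilon$ in place of $\varepsilon$. Since $\int\varphi_\omega\varphi_\omega^*$ is $1/L$ times the identity on $J$,

$$\int\operatorname{tr}Q(\omega)\le\frac{\operatorname{tr}Q_J}L,\qquad\Big(\int(G^*QG)_{\ell\ell}\Big)^{1/2}\le\Big(\frac{q_\ell(Q_J)}L\Big)^{1/2}+\eta_L'.$$

The second inequality follows as $L\to\infty$. □

**Remark 12** If $G$ is a constant matrix, averaging over $\omega$ and taking real parts shows that $\mathcal C_G$ is the design value of $G$ for $|\Lambda|=1$. A projection for that problem, applied at every $\lambda$, retains its accuracy because $\sum_\lambda\|d_\lambda\|_1^2\le\Psi(d)^2$. The architecture of [7, 13] uses one sensing matrix for all $\lambda$. With the prefilter $Q^{1/2}$, it is thus within a factor of order $\log(3+m/k)$ of the optimal rate for every $G$, apart from an additive constant and a constant factor in the accuracy.

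## 5 Computing a sampling system for support identification

The design problem has infinitely many constraints. To identify the joint support, however, it suffices to control the error in each row. This section treats that criterion by semidefinite programming.

Let $(Kd)_\lambda=Gd_\lambda$ with $G\in\mathbb R^{n\times m}$ and $\Lambda$ arbitrary. We sample every column of the data with a basis of one subspace $F\subset\mathbb R^n$. Let $N_\infty(\varepsilon)$ be the least dimension of $F$ for which some reconstruction recovers every row to within $\varepsilon$, for all $d$ and $z$ in (2.1).

Put

$$\phi_\ell(f)=R\|e_\ell-G^Tf\|_\infty+\delta\|f\|.$$

Call $F$ *$r$-accurate* if it contains vectors $f_1,\dots,f_m$ with $\phi_\ell(f_\ell)\le r$. By the triangle inequality, the linear estimates

$$d^*_{\ell,\lambda}=\langle f_\ell,y^\delta_\lambda\rangle \tag{5.1}$$

then recover every row to within $r$. These are mollifier reconstructions in the sense of [22], see also [14].

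Conversely, suppose that some reconstruction from $F$ achieves $\varepsilon$. Arguing as in Lemma 1 with a single column, the functional $(u,z)\mapsto u_\ell$ has norm at most $\varepsilon$ on $\{Gu+z\perp F\}$, with respect to $\max(\|u\|_1/R,\|z\|/\delta)$. The Hahn–Banach theorem then shows that $F$ is $\varepsilon$-accurate.

Given $F$ and $r$, consider the semidefinite program

$$\begin{aligned}&\text{minimize}&&v(Q)=R^2\max_j(G^TQG)_{jj}+\delta^2\operatorname{tr}Q\\&\text{subject to}&&f_\ell\in F,\quad g_\ell g_\ell^T\le4r^2Q,\quad\phi_\ell(f_\ell+g_\ell)\le\varepsilon\quad(\ell=1,\dots,m).\end{aligned} \tag{5.2}$$

For $F=\{0\}$, solving it and rounding at random parallels the algorithm of [20]. The next lemma allows us to repeat this step without paying for $F$ again.

**Lemma 13** *If $F$ is $r$-accurate and $r\ge\varepsilon$, the value of (5.2) is at most $N_\infty(\varepsilon)$.*

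*Proof.* Choose $f_\ell^*$ in an optimal subspace with $\phi_\ell(f_\ell^*)\le\varepsilon$, and $f_\ell^0\in F$ with $\phi_\ell(f_\ell^0)\le r$. The differences $u_\ell=f_\ell^*-f_\ell^0$ satisfy

$$R\|G^Tu_\ell\|_\infty+\delta\|u_\ell\|\le2r.$$

Their classes $\bar u_\ell$ modulo $F$ span a space of dimension $p\le N_\infty(\varepsilon)$. If $p=0$, take $Q=0$.

Otherwise, choose $\pi_j\ge0$ with $\sum_j\pi_j=p$ to maximize the determinant of $M=\sum_j\pi_j\bar u_j\bar u_j^T$ on that space. Differentiation gives $\bar u_\ell^TM^{-1}\bar u_\ell\le1$ for every $\ell$. Hence

$$\bar u_\ell=\sum_j\sqrt{\pi_j}\,t_{\ell j}\bar u_j\qquad\text{with}\qquad\sum_jt_{\ell j}^2\le1.$$

Put

$$Q=\frac1{4r^2}\sum_j\pi_ju_ju_j^T,\qquad g_\ell=\sum_j\sqrt{\pi_j}\,t_{\ell j}u_j,\qquad f_\ell=f_\ell^*-g_\ell\in F.$$

These are feasible in (5.2), and $v(Q)\le\sum_j\pi_j=p$. □

**Theorem 14 (computable design)** *Let $0<\varepsilon<R$ and $N_\infty(\varepsilon)<\infty$. A randomized procedure that solves $\lceil\log_4(R/\varepsilon)\rceil$ semidefinite programs, each of size polynomial in $m$ and $n$, returns a $3\varepsilon$-accurate subspace of dimension at most*

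$$C\,N_\infty(\varepsilon)\log(m+n)\log(2R/\varepsilon).$$

*Proof.* Start with $F=\{0\}$ and $r=R$. In each round, solve (5.2) and put $\bar v=\max(1,v(Q))$. Since $\varepsilon<R$ forces $N_\infty(\varepsilon)\ge1$, Lemma 13 gives $\bar v\le N_\infty(\varepsilon)$. Write $g_\ell=Q^{1/2}x_\ell$ with $\|x_\ell\|\le2r$.

Let $\eta=1/(16\sqrt{\bar v})$ and $p=\lceil C\bar v\log(m+n)\rceil$. Draw a $p\times n$ matrix $A$ with independent $\mathcal N(0,1/p)$ entries. For fixed $a$ and $x$, the inequality

$$|\langle a,(A^TA-I)x\rangle|\le\eta\|a\|\|x\|$$

fails with probability at most $4\exp(-cp\eta^2)$, by polarization and the $\chi^2$ tail bound. Let $x$ range over the $x_\ell$, and let $a$ range over the columns of $Q^{1/2}G$ and an eigenbasis of $Q$. All these inequalities hold together with probability at least $1/2$. We redraw $A$ until they do.

The vectors $\tilde g_\ell=Q^{1/2}A^TAx_\ell$ then satisfy

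$$R\|G^T(\tilde g_\ell-g_\ell)\|_\infty+\delta\|\tilde g_\ell-g_\ell\|\le2r\eta\sqrt{2\bar v}\le r/4.$$

Adding the $p$ columns of $Q^{1/2}A^T$ to $F$ therefore gives an $(\varepsilon+r/4)$-accurate subspace. Replace $r$ by $\varepsilon+r/4$ and repeat. After $\lceil\log_4(R/\varepsilon)\rceil$ rounds, $r\le7\varepsilon/3$. □

Thresholding the row norms of (5.1) at $3\varepsilon$ retains every row of norm greater than $6\varepsilon$ and discards every zero row.

## 6 Examples

We evaluate the design problem in three situations, all with $|\Lambda|=1$. By Remark 12, the values in the first two also give the sampling rates for the corresponding constant symbols.

The first example serves as a check. Let $K=\operatorname{diag}(\beta_\ell)$ with $\beta_\ell^2\ge\alpha$, and let $2\le k\le m$. Testing (2.2) with unit vectors gives $Q_{\ell\ell}\beta_\ell^2\ge\alpha/2$, and the filter $\operatorname{diag}(\alpha\beta_\ell^{-2})$ is feasible. Hence $\mathcal C(\varepsilon)$ lies between one half of

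$$k+\alpha\sum_\ell\beta_\ell^{-2}$$

and this number itself. In the diagonal case, the second part of the cost contributes only the sparsity level.

The second example shows that this fails without diagonalization. Let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, and let $K=[\,I\ \ tH\,]$. Assume that $t\ge1$, $2\le k\le n$, $kt\le2\sqrt n$ and $\alpha\le1$. Then

$$\|Kd\|^2\ge\|d\|^2-\frac t{2\sqrt n}\|d\|_1^2,$$

so $\alpha I$ is feasible, with cost at most $\alpha n+kt^2$. Conversely, the first $n$ unit vectors force $\operatorname{tr}Q\ge\alpha n/2$. The last $n$ energies $q_\ell$ sum to $t^2\operatorname{tr}Q$, and giving each of them the weight $\varepsilon^2k/n$ shows that

$$\tfrac12(\alpha n+kt^2)\le\mathcal C(\varepsilon)\le\alpha n+kt^2.$$

Now keep $k$ fixed and let $t$ be a small multiple of $\sqrt n/k$. Complete data give stable recovery, and the least feasible trace tends to zero with $\delta$. Nevertheless, a fixed fraction of the $n$ data values is needed at every noise level.

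The third example uses the convexity of the design problem. We need the following special case of [3, Theorem 1.1]. Let $Z$ be a random vector in $\mathbb C^m$ with coordinates bounded by $B$. Let $T$ be a set on which $\|d\|_1^2\le s$ and $\mathbb E|\langle d,Z\rangle|^2=1$, and suppose that $sB^2\ge1$. If

$$p\ge CsB^2\log(2m)\log^2(2sB^2),$$

then $p$ independent copies satisfy $\inf_{d\in T}p^{-1}\sum_i|\langle d,Z_i\rangle|^2\ge1/2$ with probability at least $3/4$.

**Corollary 15** *Let $K$ be any real convolution operator on a finite abelian group of order $m$, let $\Psi=\|\cdot\|_1$, and assume that $N(\varepsilon)<\infty$. Then there is a set of at most $C\,N(\varepsilon)\log^3(2m)$ frequencies such that sampling the data at these frequencies gives $E(P)\le9\varepsilon$.*

*Proof.* Let $Q$ solve the design problem for $\varepsilon'=3\varepsilon$, with value $\mathcal C\le9N(\varepsilon)\le9m$. If $Q=0$ there is nothing to prove. By convexity we may average $Q$ over translations. Then $Q$ and $K$ are both diagonal in the normalized characters $\psi_\zeta$, with eigenvalues $Q_\zeta$ and $\beta_\zeta$. With $R_0=\min(R,\sqrt m\,\varepsilon')$,

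$$\mathcal C=\sum_\zeta a_\zeta,\qquad a_\zeta=Q_\zeta\Big(1+\frac{R_0^2|\beta_\zeta|^2}{\delta^2m}\Big).$$

Draw $p=\lceil C\,N(\varepsilon)\log^3(2m)\rceil$ independent frequencies with probabilities $\pi_\zeta=a_\zeta/\mathcal C$. The vector $Z=\delta^{-1}(Q_\zeta/\pi_\zeta)^{1/2}\bar\beta_\zeta\psi_\zeta$ has coordinates bounded by $3\sqrt{N(\varepsilon)}/R_0$.

Take the set $\mathcal T$ of (3.8) for $\varepsilon'$, and rescale its elements so that $\|Q^{1/2}Kd\|=\delta$. They then have $\ell_1$ norm at most $2R_0$. Let $n_\zeta$ count the draws of $\zeta$, and let $\tilde Q$ be the multiplier with eigenvalues $n_\zeta Q_\zeta/(p\pi_\zeta)$. By the quoted result, with probability at least $3/4$,

$$\langle\tilde QKd,Kd\rangle\ge\tfrac12\langle QKd,Kd\rangle\ge\tfrac38\delta^2\qquad(d\in\mathcal T).$$

Each eigenvalue of $\tilde Q$ has mean at most $1$ and is a sum of independent variables in $[0,\mathcal C/p]$. By Chernoff's bound, all of them are at most $2$ with probability at least $3/4$.

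On both events, $\|PKd\|^2\ge3\delta^2/16$ on $\mathcal T$, where $P$ projects onto the real and imaginary parts of the drawn characters. As in Lemma 5, this gives $E(P)\le3\varepsilon'$. □

Two questions remain open here. One is whether the design problem of Definition 2 can be approximated efficiently for natural classes of operators. The other is whether a similar formula holds when the sampling functions must be taken from a prescribed family, such as projection angles in tomography. In that case our lower bounds remain valid, but the prefilter may not be realizable.
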